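\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Asymptotically lossless de Finetti reductions under convex constraints}
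\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A constrained de Finetti reduction bounds the permutation-invariant states obeying some constraint by a weighted mixture of i.i.d.~states. Such a bound may allow much more than the constraint does. We ask for a reduction that loses nothing at the exponential scale, and we construct one for every convex constraint on finite-dimensional systems that satisfies the Brand\~ao--Plenio axioms, separability included.

The upper bound is a \emph{quotient} of two de Finetti operators, and it involves the constraint only through its regularized support function. It comes from a de Finetti reduction for \emph{tests}, which we prove with an explicit finite-size prefactor. It follows that the robustness of any symmetric state is witnessed, up to a subexponential factor, by a tensor power. It also follows that, in fixed dimension, symmetric separable states are dominated at arbitrarily small exponential cost by mixtures of products of separable states on boundedly many copies. We further prove an exact duality between regularized support functions and regularized maximum fidelities. Finally, we give a constraint on qutrits for which no mixture of i.i.d.~states is lossless, and for which the quantum analogue of the classical reduction with relative entropy weights is false.
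\end{abstract}

\maketitle

\section{Introduction}

A de Finetti reduction replaces an unknown permutation-invariant (or \emph{symmetric}) state by an explicit operator that dominates it. The prototype is due to Christandl, K\"onig and Renner \cite{CKR}: if $\cH$ has dimension $d$, every symmetric operator $\rho\geq0$ on $\cH^{\otimes n}$ satisfies
\begin{equation}\label{eq:CKR}
\rho\leq g_n(\Tr\rho)\,\Omega_n,\qquad\text{where}\quad \Omega_n=\int\sigma^{\otimes n}\dd\mu(\sigma),\quad g_n=\binom{n+d^2-1}{n},
\end{equation}
and $\mu$ is the Hilbert--Schmidt probability measure on the set $\cD(\cH)$ of states. The flexible version of Duan, Severini and Winter \cite{DSW}, in the form given by Lancien and Winter \cite[Theorem 2.3]{LW}, reads
\begin{equation}\label{eq:LW}
\rho\leq g_n^3\int F(\rho,\sigma^{\otimes n})^2\,\sigma^{\otimes n}\dd\mu(\sigma),
\end{equation}
with $F(P,Q)=\|\sqrt P\sqrt Q\|_1$. Suppose that $\rho$ lies in a convex set $\cK_n$, such as the set of states that are separable across $\mathrm{A}^n{:}\mathrm{B}^n$. Maximizing the fidelity over $\cK_n$ then gives a bound that retains part of this information, and it is shown in \cite{LW} how to extract parallel repetition theorems from it.

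How much of the constraint can a reduction retain? Let us call a sequence of operators $\Gamma_n$ \emph{lossless} if
\begin{equation}\label{eq:lossless}
\rho\leq e^{o(n)}\Gamma_n\ \text{ for all symmetric }\rho\in\cK_n,
\qquad\text{and}\qquad
\Gamma_n\leq e^{o(n)}\beta_n\ \text{ for some }\beta_n\in\cK_n.
\end{equation}
Such a bound gives the right exponent for the maximum probability of passing any symmetric test, however collective. Some lossless sequence exists by a dimension count (Lemma \ref{lem:dominating}), but that argument does not describe it. Our question is whether one can be built from tensor powers, using only the behaviour of the constraint under parallel repetition.

We answer this affirmatively when $d$ is finite and the sets $\cK_n$ satisfy the axioms of Brand\~ao and Plenio \cite{BP}: they are compact and convex, they are stable under permutations, partial traces and tensor products, and $\cK_1$ contains a state of full rank. Let $h_n$ be the support function of $\cK_n$, let $h^\infty(M)=\lim_n h_n(M^{\otimes n})^{1/n}$, and set
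\begin{equation}\label{eq:W}
W_n=\int\frac{\sigma^{\otimes n}}{h^\infty(\sigma)^n}\dd\mu(\sigma),\qquad \Gamma_n=\Omega_nW_n^{-1}.
\end{equation}
We prove that $\Gamma_n$ is lossless. The reason is a de Finetti reduction on the side of the tests: every symmetric $T\geq0$ satisfies
\begin{equation}\label{eq:tests}
T\leq e^{o(n)}\,h_n(T)\,W_n,\qquad\text{while}\quad h_n(W_n)\leq1.
\end{equation}
Thus a symmetric test that is hard for $\cK_n$ is dominated by a mixture of tensor power tests, each of which is almost as hard. We prove a finite-size form of this. If $h^\infty$ is replaced by its $k$-copy approximation, the prefactor is at most $(n\lambda^{-k})^{32d^2}$, where $\lambda$ is the least eigenvalue of a full-rank state in $\cK_1$.

Let us place this among earlier results. Reductions onto i.i.d.~states that obey the constraint exactly are known for a fixed marginal \cite{FR,NTZLT}. For general convex constraints on \emph{classical} distributions, Lami \cite[Lemma 28]{Lami2} improved the fidelity in \eqref{eq:LW} to a weight based on the relative entropy. The generalized quantum Stein's lemma \cite{HY,Lami1} and its one-shot refinement \cite{GL} hold under the same axioms as our results, and describe how well $\cK_n$ can be told apart from an i.i.d.~state. The equipartition theorem of \cite{FFF} requires $h_n$ to be multiplicative, which it is not for separable states \cite{WH}. Here no multiplicativity is assumed, and the conclusions are operator inequalities valid for all symmetric states and tests.

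The closest precedent is in complex geometry. Finski \cite[Theorem 1.1]{Finski} proved that a submultiplicative norm on the section ring of an ample line bundle is equivalent to a supremum norm, up to subexponential factors, provided that its limiting Fubini--Study metric is continuous. That theorem suggested \eqref{eq:tests}, which expresses the same phenomenon after purification and duality. We do not rely on it. Our proof uses an integral formula of Cauchy--Fantappi\`e type, which gives the explicit prefactor.

In Section \ref{sec:tests} we establish the reduction for tests. In Section \ref{sec:states} we deduce the lossless reduction for states, and apply it to resource measures and to block-i.i.d.~bounds. Section \ref{sec:duality} turns the equivalence between support functions and maximum fidelities of \cite[Section 5]{LW} into an exact duality. In Section \ref{sec:example} we show by an example that the quotient in \eqref{eq:W} cannot in general be replaced by a mixture of i.i.d.~states, and that relative entropy weights are not admissible for quantum states.

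\section{A de Finetti reduction for symmetric tests}\label{sec:tests}

\subsection{Convex constraints and their support functions}

Throughout, $2\leq d=\dim\cH<\infty$ and logarithms are natural. The \emph{symmetrization} of an operator on $\cH^{\otimes n}$ is its average over all permutations of the factors. A \emph{convex constraint} is a sequence of compact convex sets $\cK_n\subset\cD(\cH^{\otimes n})$ such that
\begin{enumerate}
\item[(i)] $\cK_n$ is stable under permutations, and tracing out a factor maps $\cK_n$ into $\cK_{n-1}$;
\item[(ii)] $\rho\in\cK_n$ and $\rho'\in\cK_m$ imply $\rho\otimes\rho'\in\cK_{n+m}$;
\item[(iii)] there are $\tau\in\cK_1$ and $\lambda>0$ with $\tau\geq\lambda\Id$.
\end{enumerate}
Necessarily $\lambda\leq1/d$. Separable states, PPT states and mixtures of stabilizer states are examples, all with $\tau=\Id/d$.

For $T\geq0$ we write $h_n(T)=\max_{\rho\in\cK_n}\Tr(\rho T)$. If $T$ is symmetric, the maximum is attained at a symmetric state. By (ii) and Fekete's lemma, every $M\geq0$ on $\cH$ satisfies
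\[
h^\infty(M):=\lim_{n\to\infty}h_n(M^{\otimes n})^{1/n}=\sup_n h_n(M^{\otimes n})^{1/n}.
\]
For a state $\sigma$ we have $\lambda^n\leq h_n(\sigma^{\otimes n})\leq1$. Hence the operator $W_n$ in \eqref{eq:W} is symmetric and positive definite, and $h_n(W_n)\leq1$.

\begin{lemma}\label{lem:uniform}
The function $h^\infty$ is continuous on $\cD(\cH)$, and
\[
\delta_k:=\max_{\sigma\in\cD(\cH)}\log\frac{h^\infty(\sigma)}{h_k(\sigma^{\otimes k})^{1/k}}\longrightarrow0\quad\text{as }k\to\infty.
\]
\end{lemma}

\begin{proof}
Let $\sigma,\sigma'$ be states with $\|\sigma-\sigma'\|_\infty\leq\epsilon$. Put $a_j=h_j(\sigma^{\otimes j})$ and $a_0=1$. By (ii) and (iii), $a_k\geq\lambda^ja_{k-j}$. Expanding $(\sigma+\epsilon\Id)^{\otimes k}$ and using (i), we get
\[
h_k(\sigma'^{\otimes k})\leq\sum_{j=0}^k\binom kj\epsilon^ja_{k-j}\leq(1+\epsilon/\lambda)^ka_k.
\]
So the functions $\sigma\mapsto\frac1k\log h_k(\sigma^{\otimes k})$ are all $\lambda^{-1}$-Lipschitz. They converge pointwise on a compact set, and therefore uniformly.
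\end{proof}

\subsection{Deformed resolutions of the identity}

The proofs of \eqref{eq:CKR} and \eqref{eq:LW} start from the expression of the projector onto the symmetric subspace as an integral of $\proj{\zeta}^{\otimes n}$. We need a version in which the bra is adapted to the constraint, block by block, while the ket remains a tensor power. The next lemma provides it. It is a Cauchy--Fantappi\`e formula with a Hefer decomposition, written with an exponential kernel as in \cite{BA}, and we include a proof.

Let $e_1,\ldots,e_N$ be the canonical basis of $V=\C^N$, let $\partial_j=\partial/\partial\zeta_j$ and $\bar\partial_j=\partial/\partial\bar\zeta_j$, and let $\mathrm{d}\zeta$ be the uniform probability measure on the unit sphere $S_V$. Given $n$ and $k$, call an integer $r\geq0$ \emph{admissible} if $0\leq n-kr\leq N(k-1)$.

\begin{lemma}\label{lem:resolution}
Let $q\geq k\geq1$ be integers. Let $v:V\to V^{\otimes k}$ be a homogeneous polynomial map of degree $2q-k$ in $(\zeta,\bar\zeta)$, such that $\Phi(\zeta):=\braket{v(\zeta)}{\zeta^{\otimes k}}>0$ for all $\zeta\neq0$. Then there are continuous maps $w_m:S_V\to V^{\otimes m}$, for $0\leq m\leq N(k-1)$, with
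\begin{equation}\label{eq:w}
\sum_m\|w_m(\zeta)\|\leq N!\,k^N\max_j\|\partial_jv(\zeta)\|^N,
\end{equation}
such that every $\xi\in\Sym^n(V)$ satisfies
\begin{equation}\label{eq:resolution}
\xi=\frac1q\sum_{r\ \mathrm{admissible}}\binom{r+N-1}{r}\int_{S_V}\frac{\braket{v(\zeta)^{\otimes r}\otimes w_{n-kr}(\zeta)}{\xi}}{\Phi(\zeta)^{r+N}}\ \zeta^{\otimes n}\dd\zeta.
\end{equation}
\end{lemma}

\begin{proof}
By linearity we may take $\xi=z^{\otimes n}$ with $z\in V$. Set $u=\zeta-z$ and
\[
s_i=\sum_{a=0}^{k-1}\braket{v(\zeta)}{\zeta^{\otimes a}\otimes e_i\otimes z^{\otimes(k-1-a)}},\qquad1\leq i\leq N.
\]
The sum $s\cdot u=\sum_is_iu_i$ telescopes to $\Phi(\zeta)-\braket{v(\zeta)}{z^{\otimes k}}$. For $0\leq t\leq1$, let $s^t=(1-t)\bar u+ts$, let $A^t$ be the matrix with entries $A^t_{ij}=\bar\partial_js^t_i$, and let $B^t$ be its adjugate. Piola's identity $\sum_j\bar\partial_jB^t_{ji}=0$ holds, since the $\bar\partial_j$ commute. As $u$ is holomorphic, we obtain, with a dot denoting $\partial/\partial t$,
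\[
\sum_{i,j}\bar\partial_j\big(e^{-s^t\cdot u}B^t_{ji}\dot s^t_i\big)
=e^{-s^t\cdot u}\big(-(\dot s^t\cdot u)\det A^t+\Tr B^t\dot A^t\big)
=\frac{\partial}{\partial t}\big(e^{-s^t\cdot u}\det A^t\big).
\]
Multiply by $\zeta^{\otimes n}$ and integrate over $V$ against the Lebesgue measure $\mathcal{L}$. There are constants $c,C>0$ with $\mathrm{Re}(s^t\cdot u)\geq c\|\zeta\|^2-C$, uniformly in $t$ and locally uniformly in $z$. We may therefore integrate by parts, and the left-hand side contributes zero because $\zeta^{\otimes n}$ is holomorphic. So $\int\zeta^{\otimes n}e^{-s^t\cdot u}\det A^t\dd\mathcal{L}$ does not depend on $t$. At $t=0$ it equals $\int\zeta^{\otimes n}e^{-\|\zeta-z\|^2}\dd\mathcal{L}=\pi^Nz^{\otimes n}$. Consequently,
\begin{equation}\label{eq:gauss}
z^{\otimes n}=\pi^{-N}\int_V\zeta^{\otimes n}\,e^{-\Phi(\zeta)}\,e^{\braket{v(\zeta)}{z^{\otimes k}}}\det A^1\dd\mathcal{L}(\zeta).
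\end{equation}

We have $A^1_{ij}=\sum_a\braket{\partial_jv(\zeta)}{\zeta^{\otimes a}\otimes e_i\otimes z^{\otimes(k-1-a)}}$. Expanding the determinant into $N!\,k^N$ products and sorting them by their degree in $z$ gives
\[
\det A^1=\sum_{m=0}^{N(k-1)}\braket{w_m(\zeta)}{z^{\otimes m}},
\]
where $w_m$ is a homogeneous polynomial map of degree $N(2q-2)-m$ that satisfies \eqref{eq:w} on $S_V$. Now keep only the part of degree $n$ in $z$ in \eqref{eq:gauss}. This replaces $e^{\braket{v}{z^{\otimes k}}}\det A^1$ by the sum of $\frac1{r!}\braket{v^{\otimes r}\otimes w_{n-kr}}{z^{\otimes n}}$ over admissible $r$. In polar coordinates $\mathrm{d}\mathcal{L}=\frac{2\pi^N}{(N-1)!}R^{2N-1}\dd R\dd\zeta$, and the radial integral in the $r$-th term is
\[
\int_0^\infty R^{2q(r+N)-1}e^{-R^{2q}\Phi(\zeta)}\dd R=\frac{(r+N-1)!}{2q\,\Phi(\zeta)^{r+N}}.
\]
This gives \eqref{eq:resolution}.
\end{proof}

The choice $k=q=1$ and $v(\zeta)=\zeta$ gives back the usual resolution of the identity. We shall instead take $v(\zeta)$ proportional to $\omega\zeta^{\otimes k}$, where $\omega$ is a nearly best response to the test $\proj{\zeta}^{\otimes k}$. This yields the reduction for tests of rank one.

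\begin{proposition}\label{prop:pure}
Let $\omega_1,\ldots,\omega_L$ be operators on $V^{\otimes k}$ with $0\leq\omega_l\leq\Id$, and suppose that the functions $\phi_l(\zeta)=\bra{\zeta^{\otimes k}}\omega_l\ket{\zeta^{\otimes k}}$ have no common zero on $S_V$. For an integer $p\geq2$, put $\varphi=\sum_l\phi_l^p\big/\sum_l\phi_l^{p-1}$. Then $\varphi\geq L^{-1/p}\max_l\phi_l$, and every $\xi\in\Sym^n(V)$ satisfies
\[
\proj{\xi}\leq\big((n+N)k^2p\big)^{2N}\,b(\xi)\int_{S_V}\varphi(\zeta)^{-2N-n/k}\,\proj{\zeta}^{\otimes n}\dd\zeta,
\]
where $b(\xi)$ is the maximum of $\bra{\xi}\omega^{\otimes r}\otimes\Id^{\otimes(n-kr)}\ket{\xi}$ over admissible $r$ and $\omega\in\mathrm{conv}\{\omega_1,\ldots,\omega_L\}$.
\end{proposition}

\begin{proof}
The first claim follows from H\"older's inequality $\sum_l\phi_l^{p-1}\leq L^{1/p}(\sum_l\phi_l^p)^{1-1/p}$. For the second, apply Lemma \ref{lem:resolution} with $q=kp$ and
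\[
v(\zeta)=\sum_l\phi_l(\zeta)^{p-1}\,\omega_l\zeta^{\otimes k},\qquad\text{so that}\quad\Phi=\sum_l\phi_l^p.
\]
On $S_V$ we have $\|\partial_j\zeta^{\otimes k}\|\leq k$ and $\|\omega_l\zeta^{\otimes k}\|\leq\sqrt{\phi_l}$, and hence $|\partial_j\phi_l|\leq k\sqrt{\phi_l}$. It follows that
\[
\|\partial_jv\|\leq kp\sum_l\phi_l^{p-1}=kp\,\Phi/\varphi.
\]
Moreover $v/\Phi=\omega\zeta^{\otimes k}/\varphi$, where $\omega=\sum_l\phi_l^{p-1}\omega_l/\sum_l\phi_l^{p-1}$ is a convex combination of the $\omega_l$ with $\bra{\zeta^{\otimes k}}\omega\ket{\zeta^{\otimes k}}=\varphi$. By the Cauchy--Schwarz inequality,
\[
\big|\braket{(v/\Phi)^{\otimes r}\otimes w_{n-kr}}{\xi}\big|\leq\varphi^{-r/2}\,\|w_{n-kr}\|\,b(\xi)^{1/2}.
\]
We also have $\varphi\leq1$, $r\leq n/k$ and $\binom{r+N-1}{r}N!\leq(n+N)^N$. So \eqref{eq:w} and \eqref{eq:resolution} give $\xi=\int c(\zeta)\,\zeta^{\otimes n}\dd\zeta$ with
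\[
|c(\zeta)|\leq\big((n+N)k^2p\big)^N\varphi(\zeta)^{-N-n/(2k)}\,b(\xi)^{1/2}.
\]
Finally $\proj{\xi}\leq\int|c(\zeta)|^2\proj{\zeta}^{\otimes n}\dd\zeta$, by the Cauchy--Schwarz inequality for the probability measure $\mathrm{d}\zeta$.
\end{proof}

\subsection{The reduction for general tests}

From now on $N=d^2$. For $1\leq k\leq n$, let $\cB_{n,k}$ be the convex hull of the symmetrizations of the states
\[
\omega^{\otimes r}\otimes\tau^{\otimes(n-kr)},\qquad\omega\in\cK_k,\quad0\leq n-kr\leq d^2(k-1).
\]
We call its elements \emph{block-i.i.d.}~states. The set $\cB_{n,k}$ is a compact convex subset of $\cK_n$, and it contains $\tau^{\otimes n}$. We write $b_{n,k}$ for its support function, so that $b_{n,k}\leq h_n$. We also set
\[
\Delta_{n,k}=e^{n\delta_k}\big(n\lambda^{-k}\big)^{32d^2},\qquad\Delta_n=\min_{k\leq n}\Delta_{n,k}.
\]
By Lemma \ref{lem:uniform}, $\Delta_n=e^{o(n)}$.

\begin{theorem}\label{th:tests}
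Let $(\cK_n)$ be a convex constraint and let $1\leq k\leq n$. Every symmetric operator $T\geq0$ on $\cH^{\otimes n}$ satisfies
\begin{equation}\label{eq:finite}
T\leq\big(n\lambda^{-k}\big)^{32d^2}\,b_{n,k}(T)\int\frac{\sigma^{\otimes n}}{h_k(\sigma^{\otimes k})^{n/k}}\dd\mu(\sigma)\leq\Delta_{n,k}\,b_{n,k}(T)\,W_n.
\end{equation}
In particular, $T\leq\Delta_n\,h_n(T)\,W_n$.
\end{theorem}

\begin{proof}
The second inequality follows from the definition of $\delta_k$, so we prove the first. Put $x=n\lambda^{-k}$. Then $x\geq2$, each of $n,k,d$ is at most $x$, and $n+N\leq x^3$.

Let $\sigma_1,\ldots,\sigma_L\in\cD(\cH)$ be a $\frac1{4x}$-net of $\cD(\cH)$ in operator norm. By the volume bound we may take $L\leq(12x)^N\leq x^{5N}$, so that $\log L\leq5x^2\log x\leq x^4$. Choose $\rho_l\in\cK_k$ with $\Tr(\rho_l\sigma_l^{\otimes k})=h_k(\sigma_l^{\otimes k})$. Since $\|\sigma^{\otimes k}-\sigma_l^{\otimes k}\|_\infty\leq k\|\sigma-\sigma_l\|_\infty$ and $h_k(\sigma^{\otimes k})\geq\lambda^k$, every state $\sigma$ satisfies
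\[
\max_l\Tr(\rho_l\sigma^{\otimes k})\geq h_k(\sigma^{\otimes k})-\frac k{2x}\geq\Big(1-\frac k{2n}\Big)h_k(\sigma^{\otimes k})\geq2^{-k/n}h_k(\sigma^{\otimes k}).
\]

Let $V=\cH\otimes\cH'$ with $\cH'\simeq\cH$. The vector $\xi=(\sqrt T\otimes\Id)\big(\sum_i\ket{ii}\big)^{\otimes n}$ lies in $\Sym^n(V)$ and purifies $T$. Apply Proposition \ref{prop:pure} with $\omega_l=\rho_l\otimes\Id_{\cH'}^{\otimes k}$ and $p=\lceil x^5\rceil\leq x^6$. If $\sigma=\Tr_{\cH'}\proj{\zeta}$, then $\phi_l(\zeta)=\Tr(\rho_l\sigma^{\otimes k})$. As $L^{1/p}\leq e^{1/x}\leq e^{k/n}$, we get
\[
\varphi(\zeta)\geq(2e)^{-k/n}h_k(\sigma^{\otimes k})\geq\lambda^k/(2e)\geq x^{-4}.
\]
The three factors in the proposition are thus bounded by
\[
\big((n+N)k^2p\big)^{2N}\leq x^{22N},\qquad
b(\xi)\leq x^N\,b_{n,k}(T),\qquad
\varphi(\zeta)^{-2N-n/k}\leq\frac{x^{9N}}{h_k(\sigma^{\otimes k})^{n/k}}.
\]
For the second one we used $\Id\leq\tau/\lambda$ on at most $Nk$ factors, together with the symmetry of $T$. For the third we used $2e\leq x^N$. It remains to trace out $\cH'^{\otimes n}$, recalling that $\mu$ is the law of $\sigma$ when $\zeta$ is uniform.
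\end{proof}

\begin{remark}\label{rem:sharp}
Neither the factor $e^{o(n)}$ in \eqref{eq:tests} nor the exponential dependence on $k$ in \eqref{eq:finite} can be avoided. To see this, let $a$ be a non-decreasing subadditive sequence with $0\leq a(j)\leq j$. Let $\cK_n$ consist of the $n$-qubit states for which any $j$ given qubits are all found in $\ket1$ with probability at most $2^{-a(j)}$. This is a convex constraint with $\tau=\Id/2$. It contains $2^{-a(n)}\proj1^{\otimes n}+(1-2^{-a(n)})\proj0^{\otimes n}$, so that $h_n(\sigma^{\otimes n})\geq2^{-a(n)}\bra1\sigma\ket1^n$. Take $T=\proj1^{\otimes n}$, for which $h_n(T)=2^{-a(n)}$, and evaluate both sides of each inequality on $\ket1^{\otimes n}$.

If $a$ is concave and $a(n)/n\to0$, however slowly, then $h^\infty(\sigma)\geq\bra1\sigma\ket1$, and \eqref{eq:tests} needs a prefactor of at least $2^{a(n)}$. If instead $k$ is even and $a(j)=\min_{r\in\mathbf{N}_0}\{kr/2+\max(j-kr,0)\}$, then $a(k)=k/2$, and $a(n)=n/2+k/4$ whenever $n\equiv k/2$ modulo $k$. For such $n$, the first inequality in \eqref{eq:finite} needs a prefactor of at least $2^{k/4}$.
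\end{remark}

\section{A lossless de Finetti reduction for symmetric states}\label{sec:states}

\subsection{A quotient of two de Finetti operators}

The operator $\Omega_n$ commutes with $U^{\otimes n}$ for every unitary $U$. By Schur--Weyl duality it therefore commutes with every symmetric operator. In particular $\Gamma_n=\Omega_nW_n^{-1}$ is positive definite. To pass from tests to states we use the following standard fact.

\begin{lemma}\label{lem:dominating}
Every non-empty compact convex set $\cB$ of symmetric states on $\cH^{\otimes n}$ contains a state $\beta$ such that $\rho\leq g_n\beta$ for all $\rho\in\cB$.
\end{lemma}

\begin{proof}
The real span of $\cB$ has dimension $m\leq g_n$. Choose a basis $\rho_1,\ldots,\rho_m\in\cB$ of it whose determinant has maximal modulus. By Cramer's rule, each $\rho\in\cB$ equals $\sum_it_i\rho_i$ with $|t_i|\leq1$. So $\beta=\frac1m\sum_i\rho_i$ has the required property.
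\end{proof}

\begin{theorem}\label{th:states}
Let $(\cK_n)$ be a convex constraint.
\begin{enumerate}
\item[(a)] Every symmetric $\rho\geq0$ on $\cH^{\otimes n}$ satisfies $\rho\leq g_n\Tr(\rho W_n)\,\Gamma_n$. In particular, $\rho\leq g_n\Gamma_n$ for every symmetric $\rho\in\cK_n$.
\item[(b)] For every $k\leq n$ there is a state $\beta\in\cB_{n,k}\subset\cK_n$ with $\Gamma_n\leq g_n\Delta_{n,k}\,\beta$.
\end{enumerate}
Hence $\Gamma_n$ is lossless in the sense of \eqref{eq:lossless}.
\end{theorem}

\begin{proof}
For (a), apply \eqref{eq:CKR} to $W_n^{1/2}\rho W_n^{1/2}$, conjugate by $W_n^{-1/2}$, and recall that $h_n(W_n)\leq1$.

For (b), let $\beta$ be given by Lemma \ref{lem:dominating} for the set $\cB_{n,k}$. It is invertible, since $\tau^{\otimes n}\leq g_n\beta$. The operator $T=\Omega_n\beta^{-1}$ is symmetric and positive definite, and every $\rho\in\cB_{n,k}$ satisfies
\[
\Tr(\rho T)=\Tr\big(\Omega_n\,\beta^{-1/2}\rho\beta^{-1/2}\big)\leq g_n.
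\]
So Theorem \ref{th:tests} gives
\begin{equation}\label{eq:inverse}
\Omega_n\beta^{-1}\leq g_n\Delta_{n,k}\,W_n.
\end{equation}
We conclude by inverting this inequality and conjugating by $\Omega_n^{1/2}$.
\end{proof}

\subsection{Robustness and relative entropy}

Let $D(\rho\|\cK_n)=\min_{\omega\in\cK_n}\Tr\rho(\log\rho-\log\omega)$. Let $R(\rho\|\cK_n)$ be the least $C$ such that $\rho\leq C\omega$ for some $\omega\in\cK_n$, that is, one plus the generalized robustness of $\rho$. We recall that
\begin{equation}\label{eq:variational}
D(\rho\|\cK_n)\geq\Tr(\rho\log T)-\log h_n(T)\qquad\text{for all }T>0,
\end{equation}
by the variational formula for the relative entropy and the Golden--Thompson inequality \cite{Petz}.

\begin{corollary}\label{cor:measures}
Let $(\cK_n)$ be a convex constraint and let $\rho$ be any symmetric state on $\cH^{\otimes n}$. Set $\gamma(\rho)=\max_{\sigma\in\cD(\cH)}\Tr(\rho\,\sigma^{\otimes n})/h^\infty(\sigma)^n$. Then
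\begin{gather}
\gamma(\rho)\leq R(\rho\|\cK_n)\leq g_n^2\Delta_n\,\gamma(\rho),\label{eq:robustness}\\
\Tr(\rho\log W_n)\leq D(\rho\|\cK_n)\leq\Tr(\rho\log W_n)+\log(g_n^2\Delta_n).\label{eq:entropy}
\end{gather}
\end{corollary}

\begin{proof}
If $\rho\leq C\omega$ with $\omega\in\cK_n$, then $\Tr(\rho\,\sigma^{\otimes n})\leq Ch^\infty(\sigma)^n$. This is the lower bound in \eqref{eq:robustness}. The upper bound follows from Theorem \ref{th:states}, because $\Tr(\rho W_n)\leq\gamma(\rho)$.

The lower bound in \eqref{eq:entropy} is \eqref{eq:variational} with $T=W_n$. For the upper bound, apply the operator monotonicity of the logarithm to \eqref{eq:CKR}, and to \eqref{eq:inverse} with the best $k$. Since $\Omega_n$ and $\beta$ commute, this gives
\[
\Tr\rho(\log\rho-\log\Omega_n)\leq\log g_n,\qquad\log\Omega_n-\log\beta\leq\log W_n+\log(g_n\Delta_n).
\]
Take the expectation of the second inequality in the state $\rho$, and add the first.
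\end{proof}

For separable states, \eqref{eq:robustness} says that entanglement witnesses of the form $\Id-M^{\otimes n}$, with $M\geq0$ acting on one copy, suffice to determine the logarithmic robustness of every symmetric state up to $o(n)$. For tensor powers of a state $\rho\in\cD(\cH)$, we obtain the exact formula
\[
\lim_{n\to\infty}R(\rho^{\otimes n}\|\cK_n)^{1/n}=\max_{M\geq0,\ M\neq0}\frac{\Tr(M\rho)}{h^\infty(M)}.
\]

\subsection{The cost of a block-i.i.d.~reduction}

Theorem \ref{th:states} also determines the price of an upper bound whose components obey the constraint exactly and are correlated only within blocks of length $k$.

\begin{corollary}\label{cor:blocks}
Let $(\cK_n)$ be a convex constraint. Let $C_{n,k}$ be the least constant such that every symmetric $\rho\in\cK_n$ satisfies $\rho\leq C_{n,k}\,\beta$ for some $\beta\in\cB_{n,k}$. Then
\[
e^{n(\delta_k-\delta_n)}\leq C_{n,k}\leq g_n^2\big(n\lambda^{-k}\big)^{32d^2}e^{n\delta_k}.
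\]
In particular, $\frac1n\log C_{n,k}\to\delta_k$ for every fixed $k$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{th:states}. For the lower bound, let $\sigma$ attain the maximum that defines $\delta_k$. Since $(\Tr\tau\sigma)^k\leq h_k(\sigma^{\otimes k})$, every $\beta\in\cB_{n,k}$ has $\Tr(\beta\sigma^{\otimes n})\leq h_k(\sigma^{\otimes k})^{n/k}=e^{-n\delta_k}h^\infty(\sigma)^n$. On the other hand, some symmetric $\rho\in\cK_n$ has $\Tr(\rho\,\sigma^{\otimes n})\geq e^{-n\delta_n}h^\infty(\sigma)^n$.
\end{proof}

Consider two unentangled provers who each send $n$ registers of fixed dimension to a verifier. For every $\epsilon>0$ there is a $k$, depending only on $\epsilon$ and on the dimensions, with the following property. For all large $n$ and every symmetric test, restricting the provers to block-i.i.d.~strategies with blocks of length $k$ reduces their optimal success probability by a factor of at most $e^{\epsilon n}$. We have no explicit bound on this $k$.

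\section{Duality between regularized support functions and maximum fidelities}\label{sec:duality}

In \cite[Section 5]{LW}, exponential decay estimates are transferred in both directions between support functions and maximum fidelities, with a loss in the rate each time. The exact rates determine each other. For $P\geq0$ on $\cH$, set
\[
F^\infty(P)=\lim_{n\to\infty}\max_{\rho\in\cK_n}F(P^{\otimes n},\rho)^{1/n}.
\]
By (ii), this limit is also a supremum. We write $\rho_M=(\sqrt M)^{\otimes n}\rho\,(\sqrt M)^{\otimes n}$. Besides \eqref{eq:LW}, we use the elementary relations
\begin{equation}\label{eq:Ffacts}
F(YPY^\dagger,Q)=F(P,Y^\dagger QY)\ \text{ for all }Y,\qquad F(P,Q)^2\leq\Tr(PY^{-1})\Tr(QY)\ \text{ for }Y>0.
\end{equation}
The second identity in the next theorem is a regularized form of Alberti's formula \cite{Alberti}.

\begin{theorem}\label{th:duality}
For every convex constraint and all operators $M,P\geq0$ on $\cH$,
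\[
h^\infty(M)=\sup_{\sigma\in\cD(\cH)}F^\infty\big(\sqrt M\sigma\sqrt M\big)^2,\qquad
F^\infty(P)^2=\inf_{M>0}h^\infty(M)\Tr(PM^{-1}).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:Ffacts}, $F((\sqrt M\sigma\sqrt M)^{\otimes n},\rho)^2=F(\sigma^{\otimes n},\rho_M)^2\leq\Tr\rho_M$. For symmetric $\rho$, the trace of \eqref{eq:LW} gives $\Tr\rho_M\leq g_n^3\max_\sigma F(\sigma^{\otimes n},\rho_M)^2$. Since $\Tr\rho_M=\Tr(\rho M^{\otimes n})$, these two bounds prove the first identity.

In the second identity, the inequality $\leq$ is \eqref{eq:Ffacts} with $Y=M^{\otimes n}$. We prove the converse by a rescaling argument of Kempf--Ness type (compare \cite{FW}), assuming first that $P>0$. Let $\omega>0$ be given by Lemma \ref{lem:dominating} for the symmetric states in $\cK_k$, so that
\begin{equation}\label{eq:omega}
h^\infty(M)\leq e^{\delta_k}g_k^{1/k}\big(\Tr\omega M^{\otimes k}\big)^{1/k}\quad\text{for all }M\geq0.
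\end{equation}
The function $(\Tr\omega M^{\otimes k})^{1/k}\Tr(PM^{-1})$ is scale-invariant and diverges at the boundary of $\cD(\cH)$, so it has a minimizer $M>0$. Put
\[
a=\Tr\omega M^{\otimes k},\qquad b=\Tr(PM^{-1}),\qquad\tilde\omega=\omega_M/a,\qquad\tilde\sigma=M^{-1/2}PM^{-1/2}/b.
\]
Differentiating along $\sqrt Me^{tY}\sqrt M$, for Hermitian $Y$, shows that the one-site marginal of $\tilde\omega$ is $\tilde\sigma$.

For $n=kr$, let $\rho_r\in\cK_n$ and $\tilde\rho_r$ be the symmetrizations of $\omega^{\otimes r}$ and $\tilde\omega^{\otimes r}$. By the trace of \eqref{eq:LW}, there are states $\sigma_r$ with $F(\sigma_r^{\otimes n},\tilde\rho_r)^2\geq g_n^{-3}$. By \eqref{eq:Ffacts}, any limit point $\sigma_*$ of $(\sigma_r)$ satisfies
\[
\Tr(\sigma_*e^{-tY})\,\big(\Tr\tilde\omega\,(e^{tY})^{\otimes k}\big)^{1/k}\geq1
\]
for all real $t$ and Hermitian $Y$. There is equality at $t=0$, so the derivative vanishes there, which means that $\sigma_*=\tilde\sigma$. Thus $\sigma_r\to\tilde\sigma>0$, and hence $\sigma_r\leq(1+o(1))\tilde\sigma$. As $F$ is monotone for the operator order, we get
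\[
F(P^{\otimes n},\rho_r)^2=a^rb^n\,F(\tilde\sigma^{\otimes n},\tilde\rho_r)^2\geq a^rb^ne^{-o(n)}.
\]
So $F^\infty(P)^2\geq a^{1/k}b$, and we conclude by using \eqref{eq:omega} and letting $k\to\infty$.

For singular $P$, expand $(P+\epsilon\Id)^{\otimes n}$. The fidelity is subadditive in each argument and does not decrease under partial traces, so (i) gives $F^\infty(P+\epsilon\Id)\leq F^\infty(P)+\sqrt{d\epsilon}$. Therefore
\[
\inf_{M>0}h^\infty(M)\Tr(PM^{-1})\leq F^\infty(P+\epsilon\Id)^2\leq\big(F^\infty(P)+\sqrt{d\epsilon}\big)^2,
\]
and we let $\epsilon\to0$.
\end{proof}

\begin{corollary}\label{cor:compare}
Let $(\cK_n)$ and $(\cK'_n)$ be two convex constraints on $\cH$, and let $C_n$ be the maximum of $R(\rho\|\cK'_n)$ over symmetric $\rho\in\cK_n$. Then
\[
\lim_{n\to\infty}C_n^{1/n}=\max_{\sigma\in\cD(\cH)}\frac{h^\infty_{\cK}(\sigma)}{h^\infty_{\cK'}(\sigma)}=\sup_{\sigma\in\cD(\cH)}\frac{F^\infty_{\cK}(\sigma)^2}{F^\infty_{\cK'}(\sigma)^2}.
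\]
\end{corollary}

\begin{proof}
By \eqref{eq:robustness} for $\cK'$, we have $C_n=e^{o(n)}\max_\sigma h_n(\sigma^{\otimes n})/h^\infty_{\cK'}(\sigma)^n$, where $h_n$ refers to $\cK_n$. Lemma \ref{lem:uniform} then gives the first equality. By Theorem \ref{th:duality}, $h^\infty_{\cK}\leq c\,h^\infty_{\cK'}$ holds everywhere if and only if $(F^\infty_{\cK})^2\leq c\,(F^\infty_{\cK'})^2$ does. This gives the second.
\end{proof}

At the end of \cite[Section 5.3]{LW} it is asked how much the states separable across $\mathrm{A}^n{:}\mathrm{B}^n$ differ from mixtures of products of $n$ separable states, in terms of support functions and of fidelities. Both families are convex constraints. Corollary \ref{cor:compare} shows that the two worst-case discrepancies have the same exponent, namely $\delta_1$, and that no symmetric test detects a larger one. It does not give the value of $\delta_1$.

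\section{Could a mixture of i.i.d.~states suffice?}\label{sec:example}

One might hope to avoid the quotient by choosing a better weight in \eqref{eq:LW}. In view of the classical result of \cite{Lami2}, the natural candidate is $e^{-D(\sigma^{\otimes n}\|\cK_n)}$. We show that this weight can fail to give an upper bound at all, and that no weight need be lossless. The example rests on the discrepancy between the geometric mean of two non-commuting matrices and the mean of their logarithms, which Mosonyi, Szil\'agyi and Weiner exploited in composite hypothesis testing \cite{MSW}.

\begin{theorem}\label{th:example}
There are a convex constraint $(\cK_n)$ on $\C^3$, a constant $c>0$ and symmetric states $\rho_n\in\cK_n$ such that the following hold for all large even $n$.
\begin{enumerate}
\item[(a)] If $\rho_n\leq C\int e^{-D(\sigma^{\otimes n}\|\cK_n)}\sigma^{\otimes n}\dd\nu(\sigma)$ for a probability measure $\nu$, then $C\geq e^{cn}$.
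\item[(b)] If $\rho_n\leq\int\sigma^{\otimes n}\dd\nu(\sigma)\leq C\omega$ for a positive measure $\nu$ and some $\omega\in\cK_n$, then $C\geq e^{cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X,Z$ be the Pauli matrices on $\mathrm{span}\{\ket0,\ket1\}\subset\C^3$, and set
\[
G_\pm=\tfrac3{10}Z\pm\tfrac4{10}X,\qquad A_\pm=e^{1/2}e^{G_\pm},\qquad M_\pm=A_\pm\oplus e^{-1/5}\proj2.
\]
The eigenvalues of $G_\pm$ are $\frac12$ and $-\frac12$, so $A_\pm\geq\Id$. Define
\[
\cK_n=\big\{\rho\in\cD\big((\C^3)^{\otimes n}\big)\ :\ \Tr\rho\,\big(M_\pm^{\otimes I}\otimes\Id^{\otimes I^c}\big)\leq1\ \text{ for both signs and all }I\subset[n]\big\}.
\]
These sets are compact and convex, and they satisfy (i) and (ii). Any full-rank state close enough to $\proj2$ gives (iii).

We first construct $\rho_n$. Define $\kappa$ by $\tanh\kappa=\frac35\tanh\frac12$. Since $\tanh$ is strictly concave on $[0,\infty)$, we have $\kappa<\frac3{10}$. From
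\[
e^{G_\pm}=\cosh\tfrac12\ \Id+\sinh\tfrac12\ \big(\tfrac35Z\pm\tfrac45X\big)
\]
we see that both diagonal entries of $e^{-\kappa Z/2}e^{G_\pm}e^{-\kappa Z/2}$ equal $\cosh\frac12/\cosh\kappa$, and that its off-diagonal entries equal $\pm\frac45\sinh\frac12$. Its determinant is $1$, so it equals $e^{\pm tX}$ for some $t>0$. For even $n$, let $\chi$ be the normalized projection of $\ket0^{\otimes n}$ onto the kernel of $X_1+\cdots+X_n$ in $(\C^2)^{\otimes n}$. It is a symmetric vector, and $|\braket{0^{\otimes n}}{\chi}|^2=2^{-n}\binom n{n/2}\geq\frac1{n+1}$. The vector $\theta=e^{-n/4}(e^{-\kappa Z/2})^{\otimes n}\chi$ satisfies
\[
\bra\theta A_\pm^{\otimes n}\ket\theta=\bra\chi e^{\pm t(X_1+\cdots+X_n)}\ket\chi=1.
\]
As $A_\pm\geq\Id$, it follows that $\bra\theta A_\pm^{\otimes I}\otimes\Id^{\otimes I^c}\ket\theta\leq1$ for all $I$, and in particular that $\|\theta\|\leq1$. With $\eta=1-e^{-1/5}$, put
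\[
\rho_n=\eta\proj\theta+\big(1-\eta\|\theta\|^2\big)\proj2^{\otimes n}.
\]
For non-empty $I$ we have $\Tr\rho_n(M_\pm^{\otimes I}\otimes\Id^{\otimes I^c})\leq\eta+e^{-1/5}=1$, so $\rho_n\in\cK_n$. If we fix $0<c<\frac3{10}-\kappa$, then for large $n$,
\begin{equation}\label{eq:gap}
e^{4n/5}\,\bra{0^{\otimes n}}\rho_n\ket{0^{\otimes n}}\geq\frac{\eta}{n+1}\,e^{(3/10-\kappa)n}\geq e^{cn}.
\end{equation}
It remains to show, in each of the two cases, that the left-hand side of \eqref{eq:gap} is at most $C$. Write $y=\bra0\sigma\ket0$.

For (a), note that $\frac12(\log M_++\log M_-)=\mathrm{diag}(\frac45,\frac15,-\frac15)\geq\proj0-\frac15\Id$. Averaging \eqref{eq:variational} over the two choices $T=M_\pm^{\otimes n}$ gives $D(\sigma^{\otimes n}\|\cK_n)\geq n(y-\frac15)$. Hence
\[
y^ne^{-D(\sigma^{\otimes n}\|\cK_n)}\leq\big(ye^{-y}e^{1/5}\big)^n\leq e^{-4n/5},
\]
and we integrate against $\nu$.

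For (b), note that $\frac12(M_++M_-)$ is diagonal, and that its first entry is at least $e^{4/5}$ by Jensen's inequality. By convexity,
\[
(e^{4/5}y)^n\leq\tfrac12(\Tr\sigma M_+)^n+\tfrac12(\Tr\sigma M_-)^n.
\]
The integral of the right-hand side against $\nu$ is at most $\frac C2\Tr\omega(M_+^{\otimes n}+M_-^{\otimes n})\leq C$.
\end{proof}

\section{Conclusion and outlook}

In finite dimension and under the Brand\~ao--Plenio axioms, a convex constraint can be imposed without exponential loss on the tensor powers that bound a symmetric test. Theorem \ref{th:example} shows that this is not possible in general for the tensor powers that bound a symmetric state. Inverting the bound for tests nevertheless gives a lossless bound for states, the quotient $\Omega_nW_n^{-1}$, which depends on the constraint only through the parallel repetition rates $h^\infty(M)$.

The one quantity in our estimates that is not explicit is $\delta_k$. Remark \ref{rem:sharp} shows that the axioms alone do not control the loss. For separable states, an explicit rate of decay of $\delta_k$ would make Corollaries \ref{cor:measures} and \ref{cor:blocks} effective. We also do not know whether either phenomenon in Theorem \ref{th:example} occurs for separable states. Finally, the fidelity weight corresponds to the sandwiched R\'enyi divergence of order $\frac12$, and it is admissible for every convex constraint, whereas the weight of order $1$ is not. It would be interesting to find the largest admissible order.

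\end{document}
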